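\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}

\title{Sampling Colorings without Degree Bounds via Kempe Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many colors are needed to sample proper $q$-colorings of graphs whose degrees are unrestricted. Say that a graph has \emph{path growth} at most $\kappa\ge2$ if, for every $\ell$, any two vertices are joined by at most $\kappa^\ell$ paths of length $\ell$. We determine the computational threshold on this class up to a constant factor. For $q\ge C\kappa^2/\log\kappa$, the Kempe-chain dynamics mixes in $O(\kappa^{1/4}n^3\log q)$ steps on every such $n$-vertex graph. For $3\le q\le c\kappa^2/\log\kappa$, no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$. In particular, with high probability a constant number of colors suffices on Chung--Lu power-law graphs with fixed exponent above $3$, whose largest degrees are polynomial in $n$.

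The proof orders the vertices so that each one is only weakly attached to its predecessors. Kempe changes then control the increments of the martingale that reveals the colors in this order, and a maximal inequality turns this control into a spectral gap. The same argument gives rapid mixing with a number of colors linear in the maximum local edge connectivity.
\end{abstract}

\tableofcontents

\section{Introduction}

The difficulty of sampling a uniformly random proper $q$-coloring is traditionally measured against the maximum degree $\Delta$. Jerrum~\cite{Jer} gave an efficient sampler for $q>2\Delta$ and Vigoda~\cite{Vig} for $q>11\Delta/6$. A recent preprint reaches $q\ge\Delta+2$ on graphs of bounded degree~\cite{Delta2}. For even $4\le q<\Delta$, approximate counting is hard~\cite{GSV}.

Yet large degrees alone do not make the problem difficult: three colors suffice on every tree. The best understood nontrivial example is $G(n,d/n)$, where the maximum degree diverges but the number of colors can be chosen in terms of $d$. Following \cite{MS,Eft14,EHSV}, Li and Yang~\cite{LY} proved rapid mixing of Glauber dynamics for $q\ge(1+\varepsilon)d$, and Schiller~\cite{Sch} for $q\ge d+d^{1/2+\varepsilon}$, in both cases for large $d$. Galanis and Zhang~\cite{GZ} gave a different sampler that works down to the non-reconstruction threshold.

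These results rely on the special geometry of $G(n,d/n)$. In~\cite{Sch}, for instance, each high-degree vertex is hidden in a tree-like block behind a buffer of low-degree vertices. Nothing similar is available in a graph with many short cycles, or in a heavy-tailed random graph, where the high-degree vertices can form huge clusters. There, even the choice of algorithm has to change. At equilibrium, a vertex with $r$ pendant neighbors has a second available color with probability at most $qe^{-r/q}$. Polynomially large degrees can therefore make Glauber dynamics stretched-exponentially slow.

This raises the question of which property of an \emph{arbitrary} graph can take the place of the maximum degree. For the hard-core and monomer-dimer models, an answer is the connective constant, the exponential growth rate of the number of paths~\cite{SSSY}. In this work we give an answer of this kind for colorings, with a number of colors that is optimal up to a constant factor.

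\subsection{Main results}

Let $N_\ell(x,y)$ be the number of self-avoiding paths of length $\ell$ from $x$ to $y$. A graph has \emph{path growth at most $\kappa$} if
\[
 N_\ell(x,y)\le\kappa^\ell\qquad\text{for all }x\ne y\text{ and all }\ell\ge1 .
\]
Since both endpoints are fixed, this places no bound on the degrees. Every forest has path growth at most $1$.

Our sampler is \emph{Kempe dynamics}, a classical relative of the chains in \cite{WSK,Vig}. From a coloring $\sigma$, choose a vertex $v$ and a color $b$ uniformly. With probability $1/2$, exchange the colors $\sigma_v$ and $b$ on the component of $v$ in the subgraph formed by these two colors. We write $\tmix(\varepsilon)$ for the number of steps needed to come within total variation distance $\varepsilon$ of the uniform distribution from the worst initial coloring.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\kappa\ge2$, let $G$ be an $n$-vertex graph with path growth at most $\kappa$, and let $q\ge C\kappa^2/\log\kappa$. Then, for $0<\varepsilon<1$, Kempe dynamics on the proper $q$-colorings of $G$ satisfies
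\[
 \tmix(\varepsilon)=O\Big(\kappa^{1/4}n^2\big(n\log q+\log(1/\varepsilon)\big)\Big),
\]
with an absolute implied constant. For fixed $\kappa$ and $q$ in this range, there is also a fully polynomial randomized approximation scheme (FPRAS) for the number of colorings.
\end{theorem}

No algorithm can improve on the order $\kappa^2/\log\kappa$, unless $\mathrm{NP}=\mathrm{RP}$.

\begin{theorem}[Matching hardness]\label{thm:hard}
Fix $\kappa\ge2$ and an integer $3\le q\le2^{-14}\kappa^2/\log\kappa$. Unless $\mathrm{NP}=\mathrm{RP}$, on graphs with path growth at most $\kappa$ there is neither a polynomial-time sampler for proper $q$-colorings with total variation error $1/4$ nor an FPRAS for their number.
\end{theorem}

The main theorem applies to random graphs with very uneven degrees, such as the model of Chung and Lu~\cite{CL}.

\begin{corollary}[Heavy-tailed random graphs]\label{cor:CL}
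Fix $\eta>0$ and $d\ge2$. Let $w_1,\dots,w_n>0$ have sum $W$, and suppose that $\sum_iw_i^2\le dW$ and $\max_iw_i^2\le n^{-\eta}W$. Let $G$ contain each edge $ij$ independently, with probability at most $w_iw_j/W$. With probability $1-o(1)$, Kempe dynamics on $G$ has $\tmix(1/4)=O_{\eta,d}(n^3\log q)$ for all $q\ge C_\eta d^2/\log d$, where $C_\eta$ depends only on $\eta$.
\end{corollary}

The power-law weights $w_i=w\,(n/i)^{1/(\beta-1)}$, with fixed $w>0$ and $\beta>3$, satisfy these hypotheses for suitable $\eta$ and $d$ and all large $n$. To our knowledge, no polynomial-time sampler with a constant number of colors was known for these graphs.

With more information about the graph, our argument gives a linear number of colors.

\begin{theorem}[Linear palettes]\label{thm:linear}
There is an absolute constant $C$ such that Kempe dynamics has $\tmix(\varepsilon)=O(n^2(n\log q+\log(1/\varepsilon)))$ in each of the following cases.
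\begin{enumerate}
\item[(i)] Any two vertices of the $n$-vertex graph $G$ are joined by at most $\Lambda$ edge-disjoint paths, where $\Lambda\ge1$, and $q\ge C\Lambda$.
\item[(ii)] $d\ge40$ is fixed, $q\ge Cd$, and $G$ is a subgraph of $G(n,d/n)$. Here the bound holds with probability $1-o(1)$, simultaneously for all subgraphs.
\end{enumerate}
\end{theorem}

\subsection{Technical overview}

The quantity $\kappa^2/\log\kappa$ comes from paths of length two. If two vertices have $\kappa^2$ common neighbors of degree two, then equal colors at these two vertices are favored by a factor of about $e^{\kappa^2/q}$. This factor reaches $q$ when $q$ is of order $\kappa^2/\log\kappa$. The upper bound has to tolerate such polynomially large biases and show that nothing worse occurs. It has three ingredients.
\begin{enumerate}
\item \textbf{An ordering with barriers.} We order the vertices so that each $v$ has few routes to earlier vertices, where a route of length $\ell$ is discounted by $D^{-\ell}$ and $D=O(\kappa^{3/2})$. We allow an exceptional set of $O(\kappa^2)$ neighbors, called \emph{links}, which must themselves have few such routes. If no such ordering existed, we could build a random walk that is so unpredictable that it avoids itself for arbitrarily long with positive probability.
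\item \textbf{Switching identities.} Fix the colors before $v$. To compare the colors $a$ and $b$ at $v$, we first remove $b$ from the links by Kempe changes, one link at a time, and then make a Kempe change at $v$. This gives an exact identity whose error terms are small and insensitive to other colors. By induction, every conditional marginal is small and depends only weakly on earlier colors, whatever the degree of $v$.
\item \textbf{A maximal inequality.} Applied to a test function $f$, the identity bounds each martingale increment of $f$ by Kempe gradients plus a small multiple of a conditional norm of the \emph{largest} increment. Doob's inequality absorbs the latter term.
\end{enumerate}

\subsection{Comparison to previous work}

Our starting point is the work of Schiller~\cite{Sch}, where a path-weight condition in the tradition of \cite{Eft14,EHSV} shields each hub and a block is shown to interact only through its ports. Our barriers play the role of those buffers. They need not be disjoint or tree-like, and the spectral gap comes from a different argument. For $G(n,d/n)$ itself, \cite{Sch,LY,GZ} need fewer colors than we do. What we add is the general graph.

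Deterministic criteria for colorings with unbounded degrees appear in \cite{MS,YZ}, and \cite{LYb} develops the correlation decay approach further. The criteria in \cite{MS,YZ} assume local sparsity and are designed for graphs like $G(n,d/n)$. The spectral radius condition of \cite{HVV} still needs order $\Delta/\log\Delta$ colors. Our hypothesis is stronger than a bound on the connective constant as defined in~\cite{SSSY}, which constrains only paths of at least logarithmic length. Some strengthening is necessary, since that definition permits cliques of unbounded size.

Several ideas are borrowed. Efthymiou~\cite{Eft16} used Kempe switching to sample colorings of random graphs. Martingale proofs of spectral gaps go back to Lu and Yau~\cite{LuYau}, and our sequential coupling is in the style of Marton~\cite{Mar}. Barriers are the cutsets in Lyons' branching number~\cite{Lyo}, and our orderings are path-counting relatives of those of Kierstead and Yang~\cite{KY}. The self-avoidance induction is of the kind used by Rosenfeld~\cite{Ros}. The parameter $\Lambda$ is the maxmaxflow of Jackson and Sokal~\cite{JS}, from whom we take the idea of counting paths through cuts. The hardness proof uses series and parallel gadgets as in~\cite{JVW}.

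We have not optimized the constants or the power of $n$. We do not determine the sharp constant in the threshold.

\subsection{AI disclosure}

This paper, including its proofs, was produced by an AI system. It has not been checked by a human referee.

\section{Preliminaries}

\subsection{Graphs}

Graphs are finite and simple, paths are self-avoiding, and $|P|$ is the number of edges of $P$. A path counts as an initial segment of itself. We write $N[S]$ for the union of $S$ and its neighbors, and abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ by $S+v$ and $S-v$. Once an ordering is chosen, we identify $V$ with $[n]$ and put $S_v=\{1,\dots,v-1\}$.

\subsection{Colorings and conditional measures}

Unless stated otherwise, $\sigma$ is a uniformly random proper $q$-coloring. Let $\F_v$ be generated by $\sigma_1,\dots,\sigma_v$, and put $\partial_vf=\E[f\mid\F_v]-\E[f\mid\F_{v-1}]$. These increments are orthogonal, so
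\begin{equation}\label{eq:orth}
 \Var f=\sum_v\E(\partial_vf)^2,\qquad
 \Cov(f,g\mid\F_v)=\sum_{y>v}\E[\partial_yf\,\partial_yg\mid\F_v].
\end{equation}
We use Doob's inequality in the form $\|\max_v\E[Z\mid\F_v]\|_{4/3}\le4\|Z\|_{4/3}$ for $Z\ge0$. For a proper coloring $\tau$ of $G[S_v]$, let $p_v^\tau$ be the law of $\sigma_v$ given $\sigma_{S_v}=\tau$. In our setting every vertex has fewer than $q$ earlier neighbors, so every such $\tau$ extends greedily.

\subsection{Kempe dynamics, spectral gaps, and mixing times}

The \emph{$\{a,b\}$-chain} of a vertex colored $a$ or $b$ is its component in the subgraph formed by these colors. Let $\sigma^{v,b}$ result from exchanging $\sigma_v$ and $b$ on the $\{\sigma_v,b\}$-chain of $v$, and put $\nabla_{v,b}f(\sigma)=f(\sigma^{v,b})-f(\sigma)$. The map $(\sigma,v,b)\mapsto(\sigma^{v,b},v,\sigma_v)$ is an involution. Hence Kempe dynamics is symmetric and lazy, with Dirichlet form
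\[
 \mathcal E(f)=\frac1{4nq}\sum_{v,b}\E(\nabla_{v,b}f)^2 .
\]
If $\Var f\le T\,\mathcal E(f)$ for all $f$, then the chain is irreducible, and the standard spectral bound \cite[Theorem~12.4]{LP} gives
\begin{equation}\label{eq:mix}
 \tmix(\varepsilon)\le\big\lceil T\,(n\log q+\log(1/\varepsilon))\big\rceil .
\end{equation}

\section{Spectral gap for Kempe dynamics}\label{sec:gap}

In this section we prove a spectral gap for every graph that has a suitable vertex ordering. The orderings are constructed in Section~\ref{sec:order}.

\subsection{Orderings with barriers}

\begin{definition}[Return paths and barriers]
Let $x\notin S\subseteq V$. A \emph{return path} from $x$ to $S$ is a path $(x=x_0,\dots,x_\ell)$ with $\ell\ge1$, $x_\ell\in N[S]$, and $x_1,\dots,x_{\ell-1}\notin N[S]$. For $D\ge1$, a \emph{$D$-barrier} for a family $\mathcal R$ of paths starting at $x$ is a family $\mathcal B$ of paths of positive length such that every member of $\mathcal R$ has an initial segment in $\mathcal B$ and $\sum_{P\in\mathcal B}D^{-|P|}\le1$.
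\end{definition}

We always discard from $\mathcal B$ the paths that are not initial segments of members of $\mathcal R$.

\begin{definition}[$(D,m)$-ordering]\label{def:order}
A vertex $v\notin S$ is \emph{$(D,m)$-removable} with respect to $S$ if it has a set $M\subseteq N[S]\setminus S$ of at most $m$ neighbors, called \emph{links}, with the following properties.
\begin{enumerate}
\item The return paths from $v$ to $S$, other than the edges $vu$ with $u\in M$, have a $D$-barrier.
\item For each $u\in M$, the return paths from $u$ to $S$ in $G-v$ have a $D$-barrier.
\end{enumerate}
A \emph{$(D,m)$-ordering} is an ordering in which each $v$ is $(D,m)$-removable with respect to $S_v$. We write $M_v$ for its links.
\end{definition}

An edge from $v$, or from one of its links, to $S_v$ is a return path of length one, so it belongs to the corresponding barrier. Thus $v$ and each of its links have at most $D$ neighbors in $S_v$, and every vertex is a link of at most $D$ vertices. On every other path in these barriers, all non-initial vertices are later than $v$.

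\begin{theorem}[Spectral gap]\label{thm:gap}
There is an absolute constant $C_0$ such that, if $G$ has a $(D,m)$-ordering and $q\ge C_0De^{C_0m/q}$, then every $f$ satisfies
\[
 \Var f\le C_0e^{C_0m/q}\,n^2\,\mathcal E(f).
\]
\end{theorem}

For the rest of the section we assume these hypotheses and put
\[
 K=e^{4m/q},\qquad t=4K/q .
\]
We write $X\lesssim Y$ if $X\le CK^CY$ for an absolute constant $C$ that does not depend on $C_0$. For example, $qt\lesssim1$, $m/q\lesssim1$ and $mt\lesssim1$. By choosing $C_0$ large, we can make any quantity that is $\lesssim(D/q)^{1/3}$ smaller than any prescribed absolute constant. In particular, we assume $q\ge2D+2$ and $4tD<1$.

Given two colorings $\tau,\tau'$ defined at $y$, and a color $c$, define the \emph{discrepancy}
\[
 \delta_y(c)=\1[\tau_y\ne\tau'_y]\,\Big(\1\big[c\in\{\tau_y,\tau'_y\}\big]+\frac1q\Big),
\]
and let $\delta_y(\CC)=\sum_{c\in\CC}\delta_y(c)$. For every color $c$,
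\begin{equation}\label{eq:sumdelta}
 \sum_{c'\in[q]}\delta_y(c')=3\cdot\1[\tau_y\ne\tau'_y]\le3q\,\delta_y(c).
\end{equation}
The main step is the following statement.

\begin{proposition}[Marginals and influences]\label{prop:kernel}
For each $v$ there are numbers $\Gamma(v,y)\ge0$, $y<v$, with $\sum_y\Gamma(v,y)\le1/6$, such that all proper colorings $\tau,\tau'$ of $G[S_v]$ and all colors $c$ satisfy
\[
 p_v^\tau(c)\le t,\qquad |p_v^\tau(c)-p_v^{\tau'}(c)|\le\sum_{y<v}\Gamma(v,y)\,\delta_y(c).
\]
\end{proposition}

We prove this by downward induction. In Sections~\ref{sec:switch}--\ref{sec:induction} we fix $v$ and assume the proposition for all later vertices. For a pair of colors $\CC$, let $\chi_U$ be the indicator that all vertices of $U$ have colors in $\CC$. Revealing the colors in order gives
\begin{equation}\label{eq:cyl}
 \E[\chi_U\mid\F_w]\le(2t)^{|U|}\qquad\text{for }w\ge v\text{ and }U\subseteq V\setminus[w].
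\end{equation}

\subsection{Switching identities}\label{sec:switch}

Write $M=M_v=\{u_1<\dots<u_k\}$. For $x\in M+v$, let $\mathcal B_x$ be the barrier of $x$ from Definition~\ref{def:order}, taken with respect to $S_v$, with the edges from $x$ to $S_v$ removed. We identify $P\in\mathcal B_x$ with its set of non-initial vertices. For a pair of colors $\CC$, define the \emph{guard}
\[
 \psi_x^\CC=\min\Big\{1,\ \max_{v\le z\le n}\Sigma_z\Big\},\qquad\text{where}\quad
 \Sigma_z=\sum_{P\in\mathcal B_x}\chi_{P\cap[z]}\,(4t)^{|P\setminus[z]|}.
\]
The guard depends only on the set of vertices with colors in $\CC$, so Kempe changes with these colors preserve it. It equals $1$ if some $P\in\mathcal B_x$ is colored entirely from $\CC$. Also,
\begin{equation}\label{eq:Sigmav}
 \Sigma_v=\sum_{P\in\mathcal B_x}(4t)^{|P|}\le4tD .
\end{equation}

Fix a proper coloring $\tau$ of $G[S_v]$. Let $p=p_v^\tau$, and let $\mathcal A$ be the set of colors that $\tau$ does not use on the neighbors of $v$, so that $|\mathcal A|\ge q/2$. For $a\in\mathcal A$, the symbols $\E_a$ and $\Cov_a$ refer to conditioning on $\sigma_{S_v}=\tau$ and $\sigma_v=a$. Fix distinct $a,b\in\mathcal A$, and define the following.
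\begin{itemize}
\item $A_j$ is the indicator that none of $u_1,\dots,u_j$ has color $b$.
\item $\LL_j$ is the set of colors other than $a$ that $\tau$ does not use on the neighbors of $u_j$. Thus $|\LL_j|\ge q/2$, and $\lambda_j=\1[b\in\LL_j]/|\LL_j|$ is at most $2/q$.
\item The \emph{error terms} are
\[
 \Psi_0=A_k\,\psi_v^{\{a,b\}},\qquad
 \Psi_{j,c,e}=A_{j-1}\,\1[\sigma_{u_j}=e]\,\psi_{u_j}^{\{b,c\}}\quad\big(c\ne b,\ e\in\{b,c\}\big).
\]
\end{itemize}
Finally, put
\[
 T_j=\sum_{c\in\LL_j-b}(\Psi_{j,c,b}-\Psi_{j,c,c}),\qquad
 \Phi_{ab}=A_k-\Psi_0\in[0,1],\qquad \rho_{ab}=\E_a\Phi_{ab}.
\]
Quantities indexed by $ba$ are obtained by exchanging the roles of $a$ and $b$.

\begin{lemma}[Switching identities]\label{lem:switch}
For every $f$ and every $j\in[k]$,
\begin{gather}
 p(a)\,\E_a[(f+\nabla_{v,b}f)\,\Phi_{ab}]=p(b)\,\E_b[f\,\Phi_{ba}],\label{eq:switchv}\\
 \big|\E_a[fA_j]-(1-\lambda_j)\E_a[fA_{j-1}]+\lambda_j\E_a[fT_j]\big|\le\lambda_j\,\E_a|\nabla_{u_j,b}f|.\label{eq:switchu}
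\end{gather}
\end{lemma}
\begin{proof}
Consider the colorings extending $\tau$ in which $\sigma_v\in\{a,b\}$, no link has color $a$ or $b$, and $\psi_v^{\{a,b\}}<1$. In such a coloring, the $\{a,b\}$-chain of $v$ contains no other vertex of $N[S_v]$. Otherwise it would contain a return path, and therefore an edge from $v$ to a link, an edge from $v$ to $S_v$, or a member of $\mathcal B_v$. All three are excluded. So the Kempe change at $v$ is an involution on this set of colorings. It exchanges $\sigma_v=a$ with $\sigma_v=b$ and preserves the guard. This proves \eqref{eq:switchv}.

For \eqref{eq:switchu}, write $u=u_j$. If $b\notin\LL_j$, then $A_j=A_{j-1}$ and $\lambda_j=0$. Otherwise let $c\in\LL_j-b$ and $\psi=\psi_u^{\{b,c\}}$. Suppose that $\sigma_v=a$, $\sigma_u\in\{b,c\}$ and $\psi<1$. The $\{b,c\}$-chain of $u$ avoids $v$. By the same argument as above, it contains no vertex of $N[S_v]$ other than $u$. The Kempe change at $u$ therefore fixes the colors on $S_v+v$ and on the other links. Hence
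\[
 \E_a\big[fA_{j-1}\1[\sigma_u=b](1-\psi)\big]=\E_a\big[(f+\nabla_{u,b}f)A_{j-1}\1[\sigma_u=c](1-\psi)\big].
\]
Sum over $c\in\LL_j-b$ and use that $\sigma_u\in\LL_j$ always holds. We obtain
\[
 \Big|\,|\LL_j|\,\E_a\big[fA_{j-1}\1[\sigma_u=b]\big]-\E_a[fA_{j-1}]-\E_a[fT_j]\Big|\le\E_a|\nabla_{u,b}f| .
\]
Since $A_j=A_{j-1}-A_{j-1}\1[\sigma_u=b]$, this is \eqref{eq:switchu}.
\end{proof}

Define
\[
 \alpha_{ab}=\prod_{j=1}^k(1-\lambda_j)\ge\frac1K,\qquad
 R_{ab}=\Psi_0+\sum_{j=1}^k\lambda_j\prod_{i>j}(1-\lambda_i)\,T_j .
\]
Iterating \eqref{eq:switchu} shows that $\E_a[f\Phi_{ab}]$ and $\E_a[f(\alpha_{ab}-R_{ab})]$ differ by at most $\frac2q\sum_{u\in M}\E_a|\nabla_{u,b}f|$. Taking $f=1$ here and in \eqref{eq:switchv} gives
\begin{equation}\label{eq:balance}
 \rho_{ab}=\alpha_{ab}-\E_aR_{ab},\qquad p(a)\rho_{ab}=p(b)\rho_{ba}.
\end{equation}
For general $f$, it follows that
\begin{equation}\label{eq:covPhi}
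 |\Cov_a(f,\Phi_{ab})|\le|\Cov_a(f,R_{ab})|+\frac2q\sum_{u\in M}\E_a|\nabla_{u,b}f| .
\end{equation}

\subsection{Controlling the error terms}\label{sec:errors}

For two colorings $\sigma,\sigma'$ and a pair of colors $\CC$, let $\dis_U$ be the indicator that $\sigma_U\ne\sigma'_U$ and at least one of $\sigma_U,\sigma'_U$ takes all its values in $\CC$. We first bound the expectation of $\dis_U$ under a coupling, and then bound the error terms by sums of these indicators.

View $\Gamma$ as an $n\times n$ matrix whose rows $1,\dots,v$ are zero, and put $\Pi=\sum_{i\ge1}(3\Gamma)^i$. Every row sum of $\Pi$ is at most $1$.

\begin{lemma}[Sequential coupling]\label{lem:couple}
Let $w\ge v$. Extend two proper colorings of $G[[w]]$ to $\sigma$ and $\sigma'$ by coloring the remaining vertices in order, using a maximal coupling of the two conditional laws at each vertex. Then, for $U\subseteq V\setminus[w]$,
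\[
 \E\dis_U\le2(2t)^{|U|-1}\sum_{u\in U}\sum_{y\le w}\Pi(u,y)\,\delta_y(\CC).
\]
\end{lemma}
\begin{proof}
Let $u>w$, and let $r,r'$ be the two conditional laws at $u$ given the past. By maximality, the induction hypothesis and \eqref{eq:sumdelta},
\[
 \E[\delta_u(c)\mid\text{past}]=|r(c)-r'(c)|+\frac1{2q}\sum_{c'}|r(c')-r'(c')|\le3\sum_{y<u}\Gamma(u,y)\,\delta_y(c).
\]
Let $\mathcal G_u$ be the event that $\sigma_z=\sigma'_z\in\CC$ for all $z\in U\cap S_u$. Put $i(u)=|U\cap S_u|$ and $d_u=(2t)^{-i(u)}\E[\1_{\mathcal G_u}\delta_u(\CC)]$. For $y<u$ we have
\[
 \E[\1_{\mathcal G_u}\delta_y(\CC)]\le(2t)^{i(u)}d_y .
\]
Indeed, the left side vanishes if $y\in U$. Otherwise each vertex of $U$ between $y$ and $u$ contributes a factor of at most $2t$. Thus $d_u\le3\sum_{y<u}\Gamma(u,y)d_y$ for $u>w$, while $d_y=\delta_y(\CC)$ for $y\le w$. Iterating gives $d_u\le\sum_{y\le w}\Pi(u,y)\delta_y(\CC)$.

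Suppose that $\chi_U(\sigma)=1$ and that $u$ is the first vertex of $U$ where the colorings differ. Then $\mathcal G_u$ holds, $\delta_u(\CC)\ge1$, and $\sigma$ colors the remaining $|U|-i(u)-1$ vertices of $U$ from $\CC$. This has probability at most $(2t)^{|U|-1}d_u$. Sum over $u$, and repeat the argument with $\sigma'$ in place of $\sigma$.
\end{proof}

In the next two lemmas we fix $w\ge v$ and the colors of $v+1,\dots,w$, and $\sigma,\sigma'$ denote any two colorings with these colors. For the guard under consideration, put
\[
 s=\min\Big\{1,\ \max_{v\le z\le w}\Sigma_z\Big\}.
\]
By \eqref{eq:Sigmav}, $s\le4tD$ when $w=v$.

\begin{lemma}[Expanding a guard]\label{lem:guard}
For $\psi=\psi_x^\CC$ there are weights $\beta_U\ge0$, indexed by the sets $U\subseteq V\setminus([w]+x)$, such that $\sum_U\beta_U(|U|+2)(2t)^{|U|}\le6s$ and
\[
 \psi\le\sum_U\beta_U\chi_U,\qquad |\psi(\sigma)-\psi(\sigma')|\le\sum_U\beta_U|\chi_U(\sigma)-\chi_U(\sigma')| .
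\]
For $w=v$, the weights do not depend on $\CC$ or $\tau$.
\end{lemma}
\begin{proof}
Put $\beta_\emptyset=s$. If $s=1$, then $\psi=1$ and no other weights are needed. Otherwise consider each $P\in\mathcal B_x$ with $\chi_{P\cap[w]}=1$, and let $r=|P\setminus[w]|$. For $1\le i\le r$, add weight $(4t)^{r-i}$ to the set of the $i$ earliest vertices of $P\setminus[w]$.

For $z>w$, the sum $\Sigma_z$ consists of a constant that is at most $\Sigma_w\le s$, together with some of these weighted indicators. This gives both displayed inequalities. The total weight is at most $2s+\Sigma_w\sum_{i\ge1}(i+2)2^{-i}\le6s$.
\end{proof}

Taking $w=v$ and using \eqref{eq:cyl}, we get $\E_a\Psi_0\le12tD$ and $\E_a\Psi_{j,c,e}\le24t^2D$. Therefore
\begin{equation}\label{eq:small}
 |\E_aT_j|\lesssim D/q,\qquad|\E_aR_{ab}|\lesssim D/q .
\end{equation}

\begin{lemma}[Sensitivity of the error terms]\label{lem:sens}
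Let $\Psi$ be an error term, and let $\CC$ be the color pair of its guard. There are weights $\omega_U\ge0$, indexed by the sets $U\subseteq V\setminus[w]$, such that
\[
 |\Psi(\sigma)-\Psi(\sigma')|\le\sum_U\omega_U\dis_U,\qquad
 \|\omega\|:=\sum_U\omega_U|U|(2t)^{|U|}\lesssim s\,\pi .
\]
Here $\pi=1$ for $\Psi_0$. For $\Psi_{j,c,e}$, we have $\pi=2t$ if $u_j>w$, and $\pi=A_{j-1}\1[\sigma_{u_j}=e]$ if $u_j\le w$. For $w=v$, the weights do not depend on $\tau,a,b,c,e$.
\end{lemma}
\begin{proof}
If $\Psi=\Psi_{j,c,e}$ and $u_j\le w$, then $\Psi=\pi\psi$ with $\pi$ already determined, and we take $\omega=\pi\beta$.

Next let $\Psi=\Psi_{j,c,e}$ with $u=u_j>w$. We claim that
\begin{equation}\label{eq:sens}
 |\Psi(\sigma)-\Psi(\sigma')|\le\sum_U\beta_U\Big(\dis_{U+u}+\sum_{u'}\dis_{U+u+u'}\Big),
\end{equation}
where $u'$ ranges over the links outside $[w]\cup(U+u)$. By symmetry we may assume $\Psi(\sigma)>\Psi(\sigma')$, so that $\sigma_u=e$ and $A_{j-1}(\sigma)=1$. If $\sigma'$ has both properties as well, then \eqref{eq:sens} follows from the Lipschitz bound in Lemma~\ref{lem:guard}.

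Otherwise the left side equals $\psi(\sigma)\le\sum_U\beta_U\chi_U(\sigma)$. Take $U$ with $\chi_U(\sigma)=1$. If the colorings differ on $U+u$, then $\dis_{U+u}=1$. If they agree there, then $A_{j-1}(\sigma')=0$, so some link $u'$ has $\sigma'_{u'}=b\ne\sigma_{u'}$. This link lies outside $[w]\cup(U+u)$, and $\dis_{U+u+u'}=1$ because $b\in\CC$. This proves \eqref{eq:sens}.

The resulting weights satisfy $\|\omega\|\le6s\cdot2t\,(1+2mt)\lesssim s\pi$. For $\Psi_0$, the same argument applies with $u$ omitted and $A_k$ in place of $A_{j-1}$.
\end{proof}

\subsection{Marginals and influences}\label{sec:induction}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
\emph{Marginals.} By \eqref{eq:balance} and \eqref{eq:small}, for large $C_0$ we have
\begin{equation}\label{eq:rho}
 \frac1{2K}\le\rho_{ab}\le1 .
\end{equation}
Hence $p(b)\ge p(b)\rho_{ba}=p(a)\rho_{ab}\ge p(a)/(2K)$. Summing over the at least $q/2$ colors $b\in\mathcal A$ gives $p(a)\le4K/q=t$.

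\emph{Influence on $\rho_{ab}$.} Primes will refer to a second coloring $\tau'$ of $G[S_v]$. Let $a,b\in\mathcal A\cap\mathcal A'$ be distinct. We say that a quantity has \emph{mass $h$} if it is at most
\[
 \sum_{y<v}\Theta(y)\big(\delta_y(a)+\delta_y(b)\big),
\]
where $\Theta\ge0$ does not depend on $\tau,\tau',a,b$ and $\sum_y\Theta(y)\lesssim h$. We claim that $|\rho_{ab}-\rho'_{ab}|$ has mass $D$.

By \eqref{eq:switchu}, $\E_aA_j=(1-\lambda_j)\E_aA_{j-1}-\lambda_j\E_aT_j$, and $|\E_aT_j|\le1$ by \eqref{eq:small}. Comparing the recursions for $\tau$ and $\tau'$ yields
\begin{equation}\label{eq:rhodiff}
 |\rho_{ab}-\rho'_{ab}|\le|\E_a\Psi_0-\E'_a\Psi_0|+\sum_{j=1}^k\Big(2|\lambda_j-\lambda'_j|+\frac2q|\E_aT_j-\E'_aT'_j|\Big).
\end{equation}
Apply Lemmas~\ref{lem:couple} and~\ref{lem:sens} with $w=v$, giving $v$ the color $a$ in both colorings. For each error term $\Psi$, we obtain
\begin{equation}\label{eq:termdiff}
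 |\E_a\Psi-\E'_a\Psi|\le\sum_{y<v}\Theta_\Psi(y)\,\delta_y(\CC),\qquad\sum_y\Theta_\Psi(y)\le\frac{\|\omega\|}t\lesssim D\pi,
\end{equation}
where $\Theta_\Psi$ does not depend on any colors. So the first term of \eqref{eq:rhodiff} has mass $D$.

Let $\nu_j(c)$ be the sum of $\delta_y(c)$ over the at most $D$ neighbors $y\in S_v$ of $u_j$. Every $c\in\LL_j\triangle\LL'_j$ has $\nu_j(c)\ge1$, so $|\LL_j\triangle\LL'_j|\le3q\,\nu_j(b)$ by \eqref{eq:sumdelta}. It follows that $|\lambda_j-\lambda'_j|\le12\,\nu_j(b)/q$, which has mass $D/q$.

Now consider $|\E_aT_j-\E'_aT'_j|$. Each color in $\LL_j\triangle\LL'_j$ contributes at most $t$, for a total of at most $3qt\,\nu_j(b)$. This has mass $D$. For the colors in $\LL_j\cap\LL'_j$, we use \eqref{eq:termdiff} with $\pi=2t$, together with $\sum_c(\delta_y(b)+\delta_y(c))\le4q\,\delta_y(b)$. Their total has mass $qtD\lesssim D$. Altogether, \eqref{eq:rhodiff} has mass $D+mD/q\lesssim D$, as claimed. Let $\Theta$ be the corresponding function.

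\emph{Influence on $p$.} Let $\nu(c)$ be the sum of $\delta_y(c)$ over the earlier neighbors $y$ of $v$. If $a\notin\mathcal A\cap\mathcal A'$, then $|p(a)-p'(a)|\le t\,\nu(a)$. Otherwise, \eqref{eq:balance} gives
\[
 \frac1{p(a)}=1+\sum_{b\in\mathcal A-a}\frac{\rho_{ab}}{\rho_{ba}},
\]
and likewise for $p'$. Using \eqref{eq:rho}, the claim and \eqref{eq:sumdelta}, we find
\begin{align*}
 |p(a)-p'(a)|\le t^2\Big|\frac1{p(a)}-\frac1{p'(a)}\Big|
 &\lesssim t^2\sum_{b\in[q]}\Big(\nu(b)+\sum_y\Theta(y)\big(\delta_y(a)+\delta_y(b)\big)\Big)\\
 &\lesssim\frac1q\Big(\nu(a)+\sum_y\Theta(y)\,\delta_y(a)\Big).
\end{align*}
So we can choose $\Gamma(v,y)\lesssim(\1[vy\in E(G)]+\Theta(y))/q$. The row sum is $\lesssim D/q$, and hence at most $1/6$ for large $C_0$. This completes the induction.
\end{proof}

\subsection{Covariance analysis}

The preceding lemmas now hold for every $v$. It remains to bound the covariance in \eqref{eq:covPhi}. We show that the martingale of $R_{ab}$ has small expected total variation, and that its remaining variation stays bounded however the earlier colors turn out. The second property is the reason for the maximum over $z$ in the definition of a guard.

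\begin{lemma}[Variation of the error martingale]\label{lem:variation}
Put $X_y=|\partial_yR_{ab}|$ for $y>v$. Then
\[
 \E_a\sum_{y>v}X_y\lesssim\frac Dq,\qquad\text{and}\qquad
 \E_a\Big[\sum_{y\ge w}X_y\,\Big|\,\F_w\Big]\lesssim1\quad\text{for all }w>v .
\]
\end{lemma}
\begin{proof}
Condition on $\F_w$, where $w\ge v$. For $y>w$, let $\sigma'$ agree with $\sigma$ before $y$, receive a conditionally independent color at $y$, and be coupled to $\sigma$ after $y$ as in Lemma~\ref{lem:couple}. Write $\E^{(y)}$ for expectation under this coupling. By Jensen's inequality, every error term satisfies $\E_a[|\partial_y\Psi|\mid\F_w]\le\E^{(y)}|\Psi(\sigma)-\Psi(\sigma')|$.

Let $U\subseteq V\setminus[w]$. If $y\in U$, then $\E^{(y)}\dis_U\le2(2t)^{|U|}$ by \eqref{eq:cyl}. If $y\notin U$, then $\dis_U\le\chi_{U\cap[y]}\dis_{U\setminus[y]}$. Given the colors before $y$, the mean of $\delta_y(\CC)$ is at most $4t+2/q\le5t$. So Lemma~\ref{lem:couple} gives $\E^{(y)}\dis_U\le5(2t)^{|U|}\sum_{u\in U}\Pi(u,y)$. Summing over $y$, we get $\sum_{y>w}\E^{(y)}\dis_U\le7|U|(2t)^{|U|}$. By Lemma~\ref{lem:sens},
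\[
 \E_a\Big[\sum_{y>w}|\partial_y\Psi|\,\Big|\,\F_w\Big]\le7\|\omega\|\lesssim s\,\pi .
\]

In $R_{ab}$, the term $\Psi_0$ has coefficient $1$, and each $\Psi_{j,c,e}$ has a coefficient of modulus at most $2/q$. The values of $\pi$ for the latter terms sum to at most $4mqt+q+m\lesssim q$, for the following reasons. At most $2mq$ terms have $u_j>w$, and each has $\pi=2t$. Among the others, those with $e=b$ have $\pi\ne0$ for at most one $j$. Those with $e=c$ have $\pi\ne0$ for at most one $c$ per $j$.

Since $s\le1$, the expected variation of $R_{ab}$ after $w$ is $\lesssim1$. For $w=v$ we have $s\le4tD$, so it is $\lesssim D/q$. Finally, $0\le\Psi\le\pi$ when $w=n$, so the same count gives $|R_{ab}|\lesssim1$. This bounds the remaining summand $X_w$.
\end{proof}

\begin{lemma}[Covariance bound]\label{lem:cov}
For any $f$, put $g=\max_y|\partial_yf|$. Then
\[
 |\Cov_a(f,R_{ab})|\lesssim(D/q)^{1/3}\big(\E_a\,g^{3/2}\big)^{2/3}.
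\]
\end{lemma}
\begin{proof}
We use the stopping argument behind the Carleson embedding theorem. For $r>0$, stop at the first $y>v$ with $|\partial_yf|^{3/2}>r$. The second bound of Lemma~\ref{lem:variation} gives
\[
 \E_a\sum_{y>v}\1\big[|\partial_yf|^{3/2}>r\big]X_y\lesssim\E_a\1[g^{3/2}>r].
\]
Integrating over $r$ yields $\E_a\sum_{y>v}|\partial_yf|^{3/2}X_y\lesssim\E_ag^{3/2}$. By \eqref{eq:orth} and H\"older's inequality,
\[
 |\Cov_a(f,R_{ab})|\le\Big(\E_a\sum_{y>v}X_y\Big)^{1/3}\Big(\E_a\sum_{y>v}|\partial_yf|^{3/2}X_y\Big)^{2/3}.
\]
The first bound of Lemma~\ref{lem:variation} finishes the proof.
\end{proof}

\subsection{Assembling the Poincar\'e inequality}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Dividing \eqref{eq:switchv} by $p(a)\rho_{ab}=p(b)\rho_{ba}$ gives
\[
 \E_af+\frac{\Cov_a(f,\Phi_{ab})+\E_a[\Phi_{ab}\nabla_{v,b}f]}{\rho_{ab}}=\E_bf+\frac{\Cov_b(f,\Phi_{ba})}{\rho_{ba}} .
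\]
Let $g=\max_y|\partial_yf|$, $H_v=\E[g^{3/2}\mid\F_v]$, and $H=\max_{0\le v\le n}H_v$. On the event that $\sigma_{S_v}=\tau$ and $\sigma_v=a$, we have $\partial_vf=\sum_bp(b)(\E_af-\E_bf)$. By concavity, $\sum_bp(b)(\E_bg^{3/2})^{2/3}\le H_{v-1}^{2/3}$. Hence \eqref{eq:rho}, \eqref{eq:covPhi} and Lemma~\ref{lem:cov} imply
\begin{equation}\label{eq:increment}
 |\partial_vf|\lesssim Y_v+(D/q)^{1/3}H^{2/3},
\end{equation}
where
\[
 Y_v=\sum_{b\in\mathcal A}p(b)\Big(\E_a|\nabla_{v,b}f|+\frac1q\sum_{u\in M_v}\big(\E_a|\nabla_{u,b}f|+\E_b|\nabla_{u,a}f|\big)\Big).
\]

Put $e_u=\sum_c\E(\nabla_{u,c}f)^2$. By Jensen's inequality and $p\le t$, both $\sum_bp(b)\E_a|\nabla_{u,b}f|$ and $\sum_bp(b)\E_b|\nabla_{u,a}f|$ have second moment at most $te_u$ over the random pair $(\tau,a)$. By Cauchy--Schwarz,
\[
 \E Y_v^2\le2te_v+\frac{8mt}{q^2}\sum_{u\in M_v}e_u .
\]
Each vertex is a link of at most $D$ vertices, so $\sum_v\E Y_v^2\lesssim q^{-1}\sum_ue_u=4n\,\mathcal E(f)$.

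Doob's inequality gives $\|H^{2/3}\|_2=\|H\|_{4/3}^{2/3}\le4^{2/3}\|g\|_2$. Taking the maximum over $v$ in \eqref{eq:increment}, and then the $L^2$ norm, we obtain
\[
 \|g\|_2\lesssim\sqrt{n\,\mathcal E(f)}+(D/q)^{1/3}\|g\|_2 .
\]
For large $C_0$, the last term is at most $\|g\|_2/2$, including its implied constant. Thus $\|g\|_2^2\lesssim n\,\mathcal E(f)$. By \eqref{eq:orth}, $\Var f\le n\|g\|_2^2\lesssim n^2\mathcal E(f)$.
\end{proof}

\section{Orderings and path growth}\label{sec:order}

Suppose that every nonempty $X\subseteq V$ contains a vertex $v$ that is $(D,m)$-removable with respect to $X-v$. Then $G$ has a $(D,m)$-ordering, which is built from the last vertex to the first. We use this observation in Sections~\ref{sec:growth} and~\ref{sec:gnp}.

\subsection{Graphs of bounded path growth}\label{sec:growth}

\begin{theorem}[Orderings from path growth]\label{thm:order}
Every graph with path growth at most $\kappa\ge1$ has a $(64\kappa^{3/2},256\kappa^2)$-ordering.
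\end{theorem}

Put $\theta=1/(16\kappa)$, $D=\theta^{-3/2}$ and $m=\theta^{-2}$. We first turn a failure of removability into an unpredictable random path.

\begin{lemma}[Random legs]\label{lem:legs}
Suppose that $v\in X$ is not $(D,m)$-removable with respect to $S=X-v$. Then there is a random path $L$ from $v$ to $S$, called a \emph{leg}, with the following properties.
\begin{enumerate}
\item[(a)] The interior of $L$ avoids $X$.
\item[(b)] For every path $Q$, the probability that $L$ begins with $Q$ is at most $\theta^{|Q|}$.
\item[(c)] For every $r\ge1$, at most $3r$ vertices of $L$ can be reached from its last vertex by a path of length $r$ whose interior avoids $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a family of return paths from one vertex has no $D$-barrier, then it has a random member that begins with any given $Q$ with probability at most $D^{-|Q|}$. To see this, form the tree of initial segments of its members, and give the edge entering $Q$ capacity $D^{-|Q|}$. Every cut between the root and the leaves has capacity above $1$, so the max-flow min-cut theorem provides a unit flow.

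Let $M$ be the set of all neighbors $u\in N[S]\setminus S$ of $v$ whose return paths to $S$ in $G-v$ have a $D$-barrier. If $|M|>m$, let $L$ go from $v$ to a uniformly random $u\in M$ and then to a neighbor of $u$ in $S$. All three properties hold.

If $|M|\le m$, then the first condition of Definition~\ref{def:order} fails. Choose a random return path from $v$ as above, avoiding the edges to $M$. If it is a single edge $vu$ with $u\notin S$, then $u\notin M$, and we extend it by an independent random return path from $u$ in $G-v$. The result is a path $P$ that begins with any given $Q$ with probability at most $D^{-|Q|}$. Its interior avoids $X$. It either ends in $S$, or has length at least two and ends next to $S$.

Call a path a \emph{completion} of $Q$ if it begins with $Q$ and ends in $S$. Thus $P$ has a completion of length at most $3|P|/2$. Let $j\ge1$ be least such that the first $j$ edges of $P$ have a completion of length at most $3j/2$, and let $L$ be a shortest completion of these edges. Property (a) follows from minimality of $L$. If $L$ begins with $Q$, then $\lceil2|Q|/3\rceil\le j$, so $P$ begins with that many edges of $Q$. This gives (b).

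For (c), suppose that a path as in (c) reaches the vertex at position $i<|L|$, where $v$ has position $0$. Follow $L$ to this vertex and then traverse that path backwards. This is a completion, of length $i+r$, of the first $i$ edges of $L$. If $1\le i<j$, then minimality of $j$ gives $i+r>3i/2$, so $i<2r$. If $i\ge j$, then minimality of $L$ gives $i\ge|L|-r$. Including $i=0$, at most $3r$ positions are possible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Suppose that some nonempty $X$ has no removable vertex. Starting anywhere in $X$, concatenate random legs $L_1,L_2,\dots$, each drawn afresh from the current endpoint. Given any number of initial legs, the walk continues with a prescribed path $Q$ with probability at most $\theta^{|Q|}$. This follows from (a) and (b) by cutting $Q$ at its visits to $X$.

Let $z_h$ be the probability that $L_1\cdots L_h$ is self-avoiding, so $z_1=1$. We show by induction that $z_{h+1}\ge z_h/2$. Suppose that the first repeated vertex appears during $L_{h+1}$. It is a non-final vertex $y$ of some $L_i$ with $i\le h$. The walk from the end of $L_i$ to $y$ is a path of length $r\ge h-i+1$ whose interior avoids $L_i$.

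Given $L_1,\dots,L_i$, there are at most $3r\kappa^r$ such paths of length $r$, by (c) and the bound on the path growth. The induction hypothesis gives $z_i\le2^{h-i}z_h$. Hence
\[
 z_h-z_{h+1}\le\sum_{i\le h}2^{h-i}z_h\sum_{r>h-i}3r(\kappa\theta)^r\le z_h\sum_{r\ge1}3r\,8^{-r}=\frac{24}{49}\,z_h .
\]
This completes the induction. So $z_n>0$, which is impossible in a graph on $n$ vertices.
\end{proof}

\subsection{Graphs of bounded local edge connectivity}

\begin{lemma}\label{lem:flow}
If any two vertices are joined by at most $\Lambda$ edge-disjoint paths, where $\Lambda\ge1$, then $G$ has a $(2\Lambda-1,0)$-ordering.
\end{lemma}
\begin{proof}
Put $D=2\Lambda-1$. Let $\gamma_r(x,y)$ be the sum of $D^{-|P|}$ over the paths from $x$ to $y$ of length at most $r$, so that $\gamma_r(x,x)=1$. We claim that $\gamma_r(x,y)\le1/\Lambda$ for $x\ne y$. By Menger's theorem, there is a cut of at most $\Lambda$ edges $ab$ with each $a$ on the side of $x$ and each $b$ on the side of $y$. At most one of them is $xy$. So, by induction on $r$,
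\[
 \gamma_r(x,y)\le\frac1D\sum_{ab}\gamma_{r-1}(x,a)\,\gamma_{r-1}(b,y)\le\frac1D\Big(1+\frac{\Lambda-1}\Lambda\Big)=\frac1\Lambda .
\]

By the Gomory--Hu theorem~\cite{GH}, there is a tree on $V$ such that deleting any tree edge $xy$ splits $V$ into the two sides of a minimum $x$--$y$ edge cut of $G$. Root this tree and put parents before children. The root has no return paths. For any other $v$, the set $X$ consisting of $v$ and its descendants is disjoint from $S_v$, and at most $\Lambda$ edges $ab$ have $a\in X$ and $b\notin X$.

For each such edge, put the edge itself into the barrier if $a=v$, and put all paths from $v$ to $a$ into it otherwise. Each edge accounts for weight at most $1/\Lambda$. A return path from $v$ either leaves $X$ or ends at a vertex of $X-v$ with a neighbor outside $X$. In both cases it has an initial segment in the barrier.
\end{proof}

\subsection{Subgraphs of $G(n,d/n)$}\label{sec:gnp}

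The next proof uses the random-walk weighting of paths from~\cite{Sch}.

\begin{lemma}\label{lem:gnp}
For fixed $d\ge40$, with probability $1-o(1)$ every subgraph of $G\sim G(n,d/n)$ has a $(48d,0)$-ordering.
\end{lemma}
\begin{proof}
A return path in a subgraph has an initial segment that is a return path in $G$. So a $(D,0)$-ordering passes to subgraphs, and it suffices to treat $G$. Put $D=48d$ and $h=\lceil(\log n)/d\rceil$. Two properties hold with probability $1-o(1)$.

First, every path on $r\ge h$ vertices has degree sum at most $12dr$. For a given path, this sum is at most $2r+2Y$, where the number $Y$ of other edges touching the path is dominated by $\mathrm{Bin}(rn,d/n)$. We have $\PP[Y\ge5dr]\le e^{(e-1)dr-5dr}\le e^{-3dr}$, and $\sum_{r\ge h}nd^{r-1}e^{-3dr}=o(1)$.

Second, every ball of radius $2h$ contains at most one cycle. Otherwise there is a connected subgraph with $r\le8h+1$ vertices and $r+1$ edges. The expected number of these is at most
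\[
 \sum_{r\le8h+1}\binom nr r^{r+2}(d/n)^{r+1}\le n^{-1+8\log(ed)/d+o(1)}=o(1).
\]

Assume both properties, and suppose that a nonempty $X$ has no removable vertex. Call a return path $(x_0,\dots,x_\ell)$ from $v\in X$ to $X-v$ \emph{heavy} if $\sum_{i<\ell}\deg x_i>24d\ell$. For any other return path, the AM--GM inequality gives $D^{-\ell}\le\frac12\prod_{i<\ell}(\deg x_i)^{-1}$. These products are probabilities of disjoint events for simple random walk, so the non-heavy paths have total weight at most $1/2$. The heavy paths from $v$ must therefore have at least four different first edges. Otherwise those edges and the non-heavy paths would form a barrier.

Extend each heavy path by at most one edge so that it ends in $X-v$. The non-final vertices of an extended path have average degree above $12d$, so its length is less than $h$. Starting from any $v_0\in X$, concatenate extended paths until the total length is at least $h$. The walk stays in the ball of radius $2h$ around $v_0$. At each junction, choose a first edge that is neither the edge just used nor an edge of the cycle in that ball.

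This walk does not backtrack. Its first repeated vertex would therefore close the cycle, and some extended path would then begin with an edge of the cycle. So the walk is a path. It has at least $h$ non-final vertices, and their average degree exceeds $12d$. This contradicts the first property.
\end{proof}

\subsection{Heavy-tailed random graphs}

\begin{lemma}\label{lem:CL}
Under the hypotheses of Corollary~\ref{cor:CL}, with probability $1-o(1)$ the graph has path growth at most $2^{6/\eta}d$.
\end{lemma}
\begin{proof}
Put $a_i=w_i/\sqrt W$ and $\xi=n^{-\eta/2}$, so that $a_i\le\xi$ and $\sum_ia_i^2\le d$. We bound the expected number of $k$-tuples of paths of length $\ell$ with common endpoints $x,y$.

Let $F$ be the union of such a tuple, and put $r=|E(F)|-|V(F)|+1$. The graph $F$ arises from the first path by adding $r$ ears, each specified by its two ends and its length. So there are at most $(k\ell+1)^{3r}$ possibilities for $(F,x,y)$ up to isomorphism. Moreover, $F$ has at most $2^r$ paths from $x$ to $y$, since any two differ by an element of its cycle space.

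The expected number of embeddings of $F$ is at most $\prod_{u\in V(F)}\sum_ia_i^{\deg_Fu}$. A vertex $u\ne x,y$ has degree at least two and contributes at most $d\,\xi^{\deg_Fu-2}$. Each of $x,y$ contributes at most $n\,\xi^{\deg_Fu-1}$. The exponents of $\xi$ sum to $2r$. Therefore
\[
 \sum_{x\ne y}\E\,N_\ell(x,y)^k\le n^2d^{k\ell}\sum_{r\ge0}\big(2^k(k\ell+1)^3n^{-\eta}\big)^r .
\]
For $\ell\le\log^2n$, take $k=\lceil(\eta/2)\log_2n\rceil$. The series is at most $2$ for large $n$. By Markov's inequality, the probability that some pair has $N_\ell(x,y)>(2^{6/\eta}d)^\ell$ is at most $2n^{2-3\ell}$. For $\ell>\log^2n$, take $k=1$. Only $r=0$ occurs, and the same probability is at most $n^22^{-6\ell/\eta}$. These bounds sum to $o(1)$.
\end{proof}

\section{The computational threshold}

\subsection{Hardness below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from $q$-colorability, which is NP-complete for every fixed $q\ge3$. Let $F$ be a graph on $N\ge2$ vertices. Put
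\[
 h=\lceil(q-1)\log(q+1)\rceil\le2q\log q,\qquad J=\lceil2N\log q\rceil,\qquad k=\lceil\log_2(NJ)\rceil,\qquad T=2^kJ .
\]
A \emph{bundle} between two vertices consists of $h$ new common neighbors of degree two. A \emph{wire} is a series of $k$ bundles followed by one edge. Let $G$ be obtained by replacing each edge of $F$ with $T$ parallel wires. Its size is polynomial in $N$.

\emph{Colorings.} Summing over the interior colors of a bundle gives a $q\times q$ matrix with diagonal entries $(q-1)^h$ and other entries $(q-2)^h$. Their ratio $R$ is at least $e^{h/(q-1)}\ge q+1$. The eigenvalue of this matrix on zero-sum vectors, divided by its eigenvalue on constant vectors, is
\[
 \lambda=\frac{R-1}{R+q-1}\in[1/2,1).
\]
For an edge, the corresponding ratio is $-1/(q-1)$. These ratios multiply in series. So a wire weights equal end colors, relative to distinct ones, by
\[
 B=\frac{1-\lambda^k}{1+\lambda^k/(q-1)}\in(0,1-2^{-k}].
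\]
An assignment of colors to $V(F)$ with $i$ monochromatic edges therefore has $Z_0B^{Ti}$ proper extensions to $G$, where $Z_0>0$ is computable in polynomial time. Since $B^T\le e^{-J}\le q^{-2N}$, the improper assignments contribute at most $Z_0q^{-N}$ in total. Each proper assignment contributes $Z_0$.

Thus a factor-two approximation to the number of colorings of $G$ decides whether $F$ is $q$-colorable. If it is, then a sample with error $1/4$ restricts to a proper coloring of $F$ with probability at least $3/4-q^{-N}$. Either algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

\emph{Path growth.} Replace each bundle by an edge to obtain the \emph{skeleton} of $G$. A skeleton path with given ends is determined by its initial direction, if it starts inside a wire, and by the list of wires that it traverses completely. Each such wire uses $k+1$ edges and can be chosen in at most $NT\le4^k$ ways. So at most $4\cdot4^\ell$ skeleton paths of length at most $\ell$ join two given vertices.

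Now take a path of length $\ell$ with given ends in $G$, and delete any end that is interior to a bundle. There are at most four choices for the new ends. What remains is determined by a skeleton path and at most $\ell/2$ choices of a bundle vertex. Hence
\[
 N_\ell(x,y)\le16\cdot4^\ell h^{\ell/2}\le(64\sqrt h)^\ell .
\]
The hypothesis gives $q\le\kappa^2$ and so $q\log q\le2^{-13}\kappa^2$. Therefore $(64\sqrt h)^2\le2^{13}q\log q\le\kappa^2$.
\end{proof}

\subsection{Proof of the main theorem and its companions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=1024\,C_0$. By Theorem~\ref{thm:order}, $G$ has a $(D,m)$-ordering with $D=64\kappa^{3/2}$ and $m=256\kappa^2$. The bound on $q$ gives $e^{C_0m/q}\le\kappa^{1/4}$. Since $\log\kappa\le4\kappa^{1/4}$,
\[
 C_0De^{C_0m/q}\le64\,C_0\kappa^{7/4}\le256\,C_0\kappa^2/\log\kappa\le q .
\]
So Theorem~\ref{thm:gap} applies, and \eqref{eq:mix} gives the mixing time. The chain does not need to know the ordering. An initial coloring can be found greedily, because every subgraph has a vertex of degree at most $D<q$.

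For counting, we use Jerrum's reduction~\cite{Jer}. Let $G_i$ be the spanning subgraph formed by the first $i$ edges. Each $G_i$ has path growth at most $\kappa$, so its colorings can be sampled. The ratio of the numbers of colorings of $G_i$ and $G_{i-1}$ is the probability that a uniform coloring of $G_{i-1}$ gives distinct colors to the ends of the $i$th edge. By Proposition~\ref{prop:kernel}, applied to the later end, this probability is at least $1-t\ge3/4$. Estimating each ratio by sampling and multiplying the estimates by $q^n$ gives an FPRAS.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CL} and Theorem~\ref{thm:linear}]
The corollary follows from Lemma~\ref{lem:CL} and Theorem~\ref{thm:main}, with $C_\eta=2^{12/\eta}C$. Theorem~\ref{thm:linear} follows from Lemmas~\ref{lem:flow} and~\ref{lem:gnp}, Theorem~\ref{thm:gap} with $m=0$, and \eqref{eq:mix}.
\end{proof}

\end{document}
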